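# Distributed Periodic Event-triggered Control of Nonlinear Multi-Agent Systems with Delays Bounded Only in Conditional Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheres et al. (2022) proved that local periodic event-triggering mechanisms preserve dissipativity of a nonlinear multi-agent system if every packet arrives within a fixed time that does not exceed the inter-event time. We keep their growth and gain conditions and require only a bound on the conditional mean of the delay. Delays may be unbounded, correlated and of infinite variance. Under an explicit timing condition, dissipativity holds in expectation with the same supply rate, and the small-delay guarantee is recovered as a special case. We also give the largest tolerable mean delay for zero-order-hold receivers, in the worst case over the systems that satisfy the conditions. It is exact, up to the boundary, if the growth constant does not exceed the normalized gain or the sampling period is at most three times the mean delay. Random packet losses are handled without acknowledgments by a logarithmic number of repetitions. A consensus problem illustrates the design.

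## 1. Introduction

In periodic event-triggered control, an agent inspects its output at its own sampling times and transmits only when needed. Scheres et al. (2022) developed such a scheme for nonlinear multi-agent systems on unsynchronized platforms, building on the dynamic mechanisms of Girard (2015) and Dolk et al. (2017). Their theorem preserves a general dissipativity property. Like the analysis of Heemels et al. (2010), it needs every packet to be processed before the next one is sent, so a single late or lost packet voids the guarantee.

Several works relax this requirement. Tolić and Hirche (2017) and Yu and Chen (2023) allow large but bounded delays. The latter paper, which is the closest to ours in this respect, treats periodic event-triggering with in-order delivery. Unacknowledged losses are covered by Dolk and Heemels (2017), with a cap on successive dropouts, and together with variable delays by Zhu et al. (2023). Random dropouts have been studied for nonlinear loops without event-triggering (Tabbara and Nešić, 2008; Ren et al., 2024) and for linear event-triggered loops (Tallapragada et al., 2018). Moment bounds on delays appear in stochastic approximation (Redder et al., 2023), where step sizes vanish. We know of no result for nonlinear event-triggered systems that needs only a first moment of the delay.

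Under the growth and gain conditions of Scheres et al. (2022), with growth constant $L$, normalized gain $\omega$ and sampling periods at most $h$, we prove the following.

1. A bound $m$ on the conditional mean delay, subject to a timing condition, suffices for dissipativity in expectation. Delays below a chosen deadline can be left out of the mean (Theorem 1).
2. Every sampling period, delay bound and minimum inter-event time admitted by Scheres et al. (2022) is admitted here. If $h$ does not exceed their delay bound, a *mean* delay 25% above that bound is admitted too, possibly with a shorter inter-event time (Proposition 1).
3. If $L\le\omega$ or $h\le 3m$, the tolerable pairs $(h,m)$ are given exactly, up to the boundary, by one integral. Beyond it, no transmission rule works for all systems in the class when receivers hold their last value. For fast sampling the limit is $m<1/(2(\omega+L))$ (Theorem 2).
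4. If packets are lost with conditional probability at most $p$ and otherwise have bounded latency, it suffices to send a message $(1+o(1))\ln t/\ln(1/p)$ times in the time $t$ after its event, provided the resulting mean delay is admissible. No deterministic rule that uses only the agent's own samples can lower this constant in the worst case (Theorem 3).

The main new tool is a storage function that charges each message for its actual delay, in such a way that the excess over the mean forms a local supermartingale.

## 2. Preliminaries

### 2.1 Notation

We write $|x|_{\mathcal X}$ for the distance from $x$ to a closed set $\mathcal X$, $V^\circ$ for Clarke's directional derivative, and $s_\pm:=\max\{\pm s,0\}$. Signals are left-continuous, and $t^+$ indicates the value after a jump.

### 2.2 Graph theory

The agents $i\in\mathcal N=\{1,\dots,N\}$ are the vertices of a digraph, in which self-loops are allowed. The out-neighbors of $i$ form the set $\mathcal V_i^{\rm out}$, of size $N_i$. Agents with $N_i=0$ need no triggering mechanism and are left out of the design.

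### 2.3 Dissipativity in the mean

We fix a filtration $(\mathcal F_t)$, not necessarily right-continuous. The field $\mathcal F_t$ contains the history before $t$ and the decisions taken at $t$. It need not contain the fate of a packet sent at $t$. Initial conditions are deterministic, solutions are adapted, and inputs are progressively measurable with locally bounded paths.

**Definition 1.** A system with variables $\xi$ and input $v$ is *$(\tilde s,\mathcal S)$-dissipative in the mean* if there are $\underline\alpha,\overline\alpha\in\mathcal K_\infty$ such that every solution on $[0,\infty)$ admits a measurable process $U$ with the following properties.

1. $U(t)\ge\underline\alpha(|\xi(t)|_{\mathcal S})$ for all $t$, and $U(0)\le\overline\alpha(|\xi(0)|_{\mathcal S})$.
2. For all bounded stopping times $\zeta\le\zeta'$,
$$\mathbb E\Big[U(\zeta')+\int_\zeta^{\zeta'}\tilde s_-\,dt\,\Big|\,\mathcal F_\zeta\Big]\le \mathbb E\Big[U(\zeta)+\int_\zeta^{\zeta'}\tilde s_+\,dt\,\Big|\,\mathcal F_\zeta\Big].\tag{1}$$

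The stored energy at time $\zeta$ is $\mathbb E[U(\zeta)\mid\mathcal F_\zeta]$. For $\tilde s\le0$, the usual stopping argument gives stability of $\mathcal S$ in probability. Gain-type supply rates give $\mathcal L_p$-gains in expectation.

## 3. System setup

### 3.1 Multi-agent systems

Agent $i$ obeys
$$\dot x_i=f_i(x,\hat y_i^{\rm in},v_i),\qquad y_i=g_i(x_i),\tag{2}$$
with $f_i$ continuous and $g_i$ continuously differentiable. Here $x=(x_1,\dots,x_N)$, $v_i$ is an input, and $\hat y_i^{\rm in}$ collects the estimates that agent $i$ holds of its in-neighbors' outputs.

### 3.2 Transmitted outputs

At event times $0=t_0^i<t_1^i<\cdots$, agent $i$ broadcasts the *message* $(k,y_i(t_k^i))$. Each $j\in\mathcal V_i^{\rm out}$ holds, as its estimate $\hat y_i^j$, the highest-numbered value it has processed. Initial estimates are arbitrary.

The *delay* $\Delta_k^{i,j}$ is the time from $t_k^i$ until agent $j$ adopts message $k$ *or a later one*. Thus $t_k^i+\Delta_k^{i,j}$ is nondecreasing in $k$, even if packets are reordered or lost. The history includes deliveries, that is, $\{t_k^i+\Delta_k^{i,j}<t\}\in\mathcal F_t$.

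### 3.3 Digital platform

Agent $i$ measures, transmits and processes packets only at its sampling times. These are stopping times with $s_0^i=0$ and
$$0<d_i\le s_{n+1}^i-s_n^i\le h_i.$$
Sampling times of different agents are unrelated. The wait for the receiver's next sample is part of the delay.

Put $\bar\Delta_k^{i,j}:=\max\{\Delta_k^{i,j},\Delta_k^{i,i}\}$ if $i\in\mathcal V_i^{\rm out}$, and $\bar\Delta_k^{i,j}:=\Delta_k^{i,j}$ otherwise. The two expressions agree if the agent updates its own copy at once.

**Assumption 1.** There are $D_i,m_i\ge0$ such that, for all $j\in\mathcal V_i^{\rm out}$ and all $k$,
$$\mathbb E\big[\bar\Delta_k^{i,j}\,\mathbf 1\{\bar\Delta_k^{i,j}>D_i\}\,\big|\,\mathcal F_{t_k^i}\big]\le m_i\quad\text{on }\{t_k^i<\infty\}.$$

For $m_i=0$ this is the hard bound $D_i$. For $D_i=0$ it bounds only the conditional mean. No independence between messages, links or agents is assumed.

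### 3.4 Triggering rule

Agent $i$ runs a countdown $\theta_i$ and a variable $\eta_i\ge0$. Between samples,
$$\dot\theta_i=-1,\qquad\dot\eta_i=\Psi_i(\hat y_i^{\rm in})-\alpha_i(\eta_i),\tag{3}$$
where $\Psi_i\ge0$ and $\alpha_i\in\mathcal K_\infty$. We set $\theta_i(0)=0$ and $\theta_i(0^+)=T_i>h_i$. At each later sampling time the agent acts as follows, with $\nu_i\le0$ to be designed.

- If $\theta_i>h_i$, it generates no event.
- If $\theta_i\le h_i$ and $\eta_i+\nu_i\ge0$, it *skips*: $\eta_i^+=\eta_i+\nu_i$ and $\theta_i^+=h_i$.
- Otherwise it generates an event, and $\theta_i^+=T_i$.

After every sample $\theta_i\ge h_i$, so $\theta_i$ stays in $[0,T_i]$. Events are at least $T_i-h_i$ apart. Paying from $\eta_i$ to set a clock back is an idea of Scheres et al. (2022).

### 3.5 Objective

Let $e_i^j:=\hat y_i^j-y_i$ for $j\in\mathcal V_i^{\rm out}$, and $e_i^j:=0$ otherwise. Let $e_i^{\rm out}:=(e_i^j)_j$ and $e_i^{\rm in}:=(e_j^i)_j$, and let $e$ collect all errors. Write (2) as $\dot x=f(x,e,v)$.

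Given a continuous supply rate $s$ and a closed nonempty set $\mathcal X$, we seek $T_i,\Psi_i,\nu_i$ such that Definition 1 holds for
$$\xi=(x,e,\eta),\qquad \tilde s=s(x,e,v)-\sum_i\alpha_i(\eta_i),\qquad\mathcal S=\mathcal X\times\{0\}\times\{0\}.\tag{4}$$

## 4. Error modeling

Fix a link $(i,j)$ and omit its indices. Define
$$\delta_0:=\max_l|e_i^l(0)|,\qquad \delta_k:=|y(t_k)-y(t_{k-1})|\quad(k\ge1).$$
Let $a(t):=|y(t)-y(t_k)|$ on $(t_k,t_{k+1}]$ and $a(0):=\delta_0$. Then $a(t_k)=\delta_k$ and $a(t_k^+)=0$.

Message $k$ is *late* if $\bar\Delta_k>D$, and *on time* otherwise. The *window* of an on-time message is $(t_k,t_k+D]$. We will have $T-h>D$, so a window ends before the next event. Let $b(t):=\delta_k$ in the window of message $k$, and $b(t):=0$ outside windows. The *backlog* is
$$B(t):=\sum_{k\text{ late}}\delta_k\,\mathbf 1\{t_k<t\le t_k+\bar\Delta_k\}.$$

As in Yu and Chen (2023), the error is the local error plus the increments that have not been adopted yet. Each such increment, at agent $j$ or at agent $i$ itself, is counted in $b$ or in $B$. Hence
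$$\max\{|e_i^j|,|e_i^i|\}\le a+b+B.\tag{5}$$
The sender knows $a$ at its samples. It never needs $b$ or $B$.

## 5. Design conditions

### 5.1 Growth of the network-induced error

The next two conditions restate Conditions 1, 2 and 4 of Scheres et al. (2022). For continuous data, their almost-everywhere gradient inequality is equivalent to (6).

**Condition 1.** There are continuous $H_i\ge0$ and constants $L_i\ge0$ such that, for all $(x,e,v)$,
$$\Big|\frac{\partial g_i}{\partial x_i}f_i\Big|\le H_i(x,e_i^{\rm in},v)+L_i|e_i^i|.$$

**Condition 2.** There are a locally Lipschitz $V$, bounded above and below by $\mathcal K_\infty$-functions of $|x|_{\mathcal X}$, continuous $\varsigma_i,\underline H_i\ge0$, and $\mu_i,\gamma_i>0$ such that $\underline H_i(\hat y_i^{\rm in})\le H_i$ and
$$V^\circ(x;f)\le s+\sum_i\big(-\varsigma_i(\hat y_i^{\rm in})-\mu_iN_iH_i^2+\gamma_i^2|e_i^{\rm out}|^2\big)\tag{6}$$
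for all $(x,e,v)$.

### 5.2 Inter-event times and allowable delays

The design is local, so we omit the index $i$. Choose $\epsilon\in(0,1]$ and put
$$\omega:=\gamma/\sqrt{\epsilon\mu},\qquad\rho(r):=\omega^2+2Lr+r^2.$$
Following Carnevale et al. (2007), we use a Riccati equation. Let $\phi:[0,T]\to(0,\infty)$ solve $\phi'=\rho(\phi)$, and let
$$c:=\frac{\phi(T)-\phi(0)}{T},\qquad w:=\int_0^D\rho(P(\tau))\,d\tau,$$
where
$$-P'=(\phi(T-\tau)+L)P+\omega^2+L\phi(T-\tau),\qquad P(D)=0.$$

**Condition 3.** For each agent, $T>h+D$ and
$$w+cm<\phi(0).\tag{7}$$
If $m>0$ and $L>\omega$, then also $c\ge\omega^2+L\phi(T)$.

For $D=0$ we have $w=0$, and (7) reads $m<\phi(0)/c$.

### 5.3 Event-triggering mechanism design

For $0\le\theta<h$, let
$$K(\theta):=\Big[\frac1{\phi(h)-\phi(\theta)}-\frac1{c(h-\theta)}\Big]^{-1}$$
if the bracket is positive, and $K(\theta):=\infty$ otherwise. Put $K(h):=0$. Since $\phi$ is strictly convex and $h<T$, the value $K(0)$ is finite. We choose
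$$\Psi:=\varsigma+(1-\epsilon)\mu N_i\underline H^2,\qquad\nu:=-\epsilon\mu N_i\min\{K(0),K(\theta)\}\,a^2.\tag{8}$$
The function $\Psi$ is that of Scheres et al. (2022). The mechanism uses neither acknowledgments nor synchronized clocks.

### 5.4 Main result

All proofs are in the appendices.

**Theorem 1.** *Let Assumption 1 and Conditions 1–3 hold, and use (8). Then the system is $(\tilde s,\mathcal S)$-dissipative in the mean, with $\tilde s$ and $\mathcal S$ as in (4). Events of agent $i$ are at least $T_i-h_i$ apart, and maximal solutions without finite escape time exist for all $t\ge0$.*

*If all $m_i=0$, then almost surely $\dot U\le\tilde s$ during flows and $U$ does not increase at jumps. In that case $U$ is a function of the current $(x,\eta,\theta,a,b)$, bounded above and below by $\mathcal K_\infty$-functions of $|x|_{\mathcal X}+|\eta|+\sum_{\rm links}(a+b)$.*

To compare with Scheres et al. (2022), let $\tilde L:=\sqrt{N_i}L$ and multiply their functions $\phi_{l,i}$ by $\gamma/(\epsilon\mu)$. Their timing condition then provides $\lambda\in(0,1)$, $\tau_{\rm MAD}>0$, $\tau_{\max}\ge\tau_{\rm MAD}+h$ and functions $p_0,p_1$ with
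$$\begin{gathered}p_l'=-\lambda^{-l}(\omega^2+2\tilde Lp_l+p_l^2),\qquad l=0,1,\\ p_0(\tau_{\max})\ge\lambda p_1(0)>0,\qquad p_1\ge\lambda p_0\ \text{ on }[0,\tau_{\rm MAD}].\end{gathered}\tag{9}$$
Their delays are at most $\tau_{\rm MAD}$, and their minimum inter-event time is $\tau_{\max}-h$.

**Proposition 1.** *Suppose that (9) holds.*

*(a) Condition 3 holds with $\tilde L$ in place of $L$, with $D=\tau_{\rm MAD}$, $m=0$ and some $T>\tau_{\max}$. If $\tilde L\le\omega$, it also holds with some $m>0$.*

*(b) With $M:=\omega+L$, we have $M\tau_{\rm MAD}\le e^{-1-Mh}$. If $h\le\tau_{\rm MAD}$, then Condition 3 holds with $D=0$, $m=\frac54\tau_{\rm MAD}$ and some $T$.*

Condition 1 remains true with $\tilde L$, so part (a) and Theorem 1 recover the small-delay guarantee. Their setup forces $h\le\tau_{\rm MAD}$ when the agent is its own out-neighbor or all platforms have the same $h$.

The next result determines how large the mean delay can be.

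**Theorem 2.** *Let $D=0$ and $m>0$, and put*
$$\lambda:=\sqrt{\frac m{m+h}},\qquad\mathcal T:=\int_{\lambda\omega}^{\omega/\lambda}\frac{dr}{\omega^2+2Lr+r^2}.$$

*(a) Suppose that $L\le\omega$ or $h\le3m$. If $h<\mathcal T$, then Condition 3 holds with $\phi(0)=\lambda\omega$ and $T=\mathcal T$.*

*(b) Let $\epsilon=1$ and $h>\mathcal T$. There are a system satisfying Conditions 1 and 2 with the given constants, sampled with period $h$, and a network satisfying Assumption 1, with the following property. For every causal transmission rule, even with acknowledgments, some causal input gives $\mathbb E\int_0^{nh}s\,dt\to-\infty$ as $n\to\infty$. Hence no rule makes this system dissipative in the mean.*

The integral $\mathcal T$ is the transmission interval bound of Carnevale et al. (2007). Thus a mean delay $m$ acts like a scheduling protocol with contraction factor $\sqrt{m/(m+h)}$. For $L=0$, the inequality $h<\mathcal T$ becomes
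$$\omega h<\arcsin\frac h{h+2m}.\tag{10}$$
For all $L$, Appendix C gives
$$\frac h{(\omega+L)(h+2m)}<\mathcal T<\frac h{2m(\omega+L)}.\tag{11}$$
Taking $\epsilon=1$, some sampling period therefore works for the whole class if and only if
$$m<\frac1{2(\gamma/\sqrt\mu+L)}.$$

Finally we consider losses. An agent that stays silent after a lost message can cause an infinite delay, so messages must be repeated. We use growing gaps, as in the Trickle protocol (Levis et al., 2004). Fix positive integers $\beta_1\le\beta_2\le\cdots$. After an event, the message is resent after $\beta_1$ samples, then after $\beta_2$ more, and so on, until the next event restarts the schedule. Repetitions are not events and are not subject to the spacing $T-h$.

For each link, a packet is marked good or bad when sent, and the mark belongs to the filtration by the sender's next sample. A good packet is processed within time $\ell$ by the receiver, and also by the sender if it is its own out-neighbor. Given $\mathcal F$ at its sending time, a packet is bad with probability at most $p\in(0,1)$.

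**Theorem 3.** *(a) In this loss model, for every $m>\ell+hp/(1-p)$ there is a schedule for which Assumption 1 holds with $D=0$, and each message is sent at most $(1+o(1))\ln t/\ln(1/p)$ times within time $t$ of its event.*

*(b) Consider the integrator $\dot y=v$ with $s=\mu N_iv^2-\gamma^2|e_i^{\rm out}|^2$, periodic sampling, zero initial errors, and independent losses of probability $p$. Suppose that a deterministic rule using only the agent's own samples achieves dissipativity in the mean. Then, for the input $v=\mathbf 1_{[0,1]}$, it sends at least $\ln t/\ln(1/p)-O(1)$ packets by time $t$.*

For the input in (b), our mechanism generates finitely many events, because $a=0$ implies $\nu=0$. The two bounds therefore match.

## 6. Case study

Consider $\dot x_i=u_i$ and $y_i=x_i$ on a connected undirected graph with Laplacian $\Lambda$ and degrees $n_i\le3$. This includes the eight-agent graph of Scheres et al. (2022). Each agent also keeps its own last message, so $N_i=n_i+1\le4$. Let
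$$u_i=-\sum_{j\sim i}(\hat y_i^i-\hat y_j^i),\qquad V=x^\top\Lambda x,\qquad z=\Lambda x.$$
By Cauchy–Schwarz, $|z_i+u_i|^2\le(n_i^2+n_i)|e_i^{\rm in}|^2$. Hence
$$\dot V=-|z|^2-|u|^2+|z+u|^2\le-|z|^2-|u|^2+12|e|^2.$$
Conditions 1 and 2 hold for the consensus set with $H_i=\underline H_i=|u_i|$, $L_i=0$, $\varsigma_i=0$, $\mu_i=1/4$, $\gamma_i=3.5$ and $s=-|z|^2-|e|^2/4$.

Take $\epsilon=0.49$, so that $\omega=10$, and $h=0.01$. By Proposition 1(b), the small-delay condition (9) requires *every* delay to be below $0.0333$. By (10), any *mean* delay up to $0.045$ is admissible here.

For a minimum inter-event time of $0.04$, take $T=0.05$ and $\phi(\theta)=10\tan(10\theta+\frac\pi4-\frac14)$. Then $\phi(0)/c>0.027$. Allowing $0.01$ for the receiver's sampling, both of the following networks have $m=0.025$ and are admissible.

- Transit times have the conditional tail $\mathbb P(\text{transit}>r)=(1+r/0.0075)^{-3/2}$, whose variance is infinite.
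- Transit times are at most $0.005$, packets are lost independently with probability $1/3$, and $\beta_n=2^{n-1}$; see (18).

There is no finite escape, since $u$ is piecewise constant. By (1), $z$ and $e$ are almost surely square integrable. So is $\dot z=\Lambda u$. Therefore $z\to0$, and consensus is reached almost surely.

## 7. Conclusion

Under the conditions of Scheres et al. (2022), hard delay bounds can be replaced by bounds on the conditional mean, with dissipativity then holding in expectation. The resulting trade-off between sampling period and mean delay is exact, up to its boundary, when $L\le\omega$ or $h\le3m$. For $L>\omega$ and $h>3m$ we have a sufficient condition and a necessary one, and the exact limit remains open.

## Appendix A. Proof of Theorem 1

We construct a storage for one link, establish its properties, sum over the links, and take expectations. Assumption 1 makes all delays finite almost surely. If $m=0$, then almost surely no message is late and $B\equiv0$. Condition 1 and (5) give, almost everywhere,
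$$\dot a\le H+L(a+b+B).\tag{12}$$

**Step I. Candidate storage function.** Let $q(\theta):=\phi(0)+c\theta$ be the chord of $\phi$. By convexity, $q\ge\phi$ on $[0,T]$. Define
$$F(\theta,a,B):=\phi(\theta)(a+B)^2-q(\theta)B^2,$$
$$W(\theta,a,B):=\max_{0\le\theta'\le\theta,\ 0\le B'\le B}F(\theta',a,B').$$
The function $W$ is locally Lipschitz and nondecreasing in $\theta$ and $B$. Directly from the definition,
$$W(\theta,0,B)=0,\qquad W(\theta,a,0)=\phi(\theta)a^2,\qquad W(\theta,a,B)\ge\phi(0)(a^2+2aB).\tag{13}$$

The future cost of the present backlog is
$$Z(t):=\int_t^\infty\Big(\sum_{k\text{ late},\ t_k<t}\delta_k\mathbf 1\{r\le t_k+\bar\Delta_k\}\Big)^2dr.$$
Between events, $Z$ is continuous and $\dot Z=-B^2$.

For windows, write $\tilde\phi(\tau):=\phi(T-\tau)$. Given a piecewise constant $E\ge0$ on $[0,D]$, define $P_E,R_E\ge0$ by $P_E(D)=R_E(D)=0$ and
$$-P_E'=(\tilde\phi+L)P_E+(\omega^2+L\tilde\phi)E,\qquad -R_E'=P_E^2+2LP_EE+\omega^2E^2.$$
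Put $Y_E(\tau,a):=\tilde\phi a^2+2P_Ea+R_E$ and $Q(E):=R_E(0)$. Then $Q(1)=w$.

Let $\sigma:=\phi(0)-w-cm>0$. The storage of the link is
$$S:=\sigma(b+B)^2+\begin{cases}Y_E(t-t_k,a)&\text{in the window of message }k,\\ W(\theta,a,B)+cZ&\text{outside windows,}\end{cases}$$
where $E(\tau)=\delta_k+B(t_k+\tau)$ in the first case. Finally,
$$U:=V(x)+\sum_i\eta_i+\sum_i\epsilon_i\mu_i\sum_{j\in\mathcal V_i^{\rm out}}S_i^j.$$

**Step II. Properties of $W$.**

**Lemma 1.** *We have $c\ge\omega^2$. If $m>0$, then $(\omega^2+L\phi)q\le c\phi$ on $[0,T]$.*

*Proof.* The constant $c$ is the average of $\rho(\phi)$, so $c\ge\rho(\phi(0))\ge\omega^2+L\phi(0)$. The function $G:=\phi/(\omega^2+L\phi)-q/c$ satisfies
$$G'=\frac{(\omega^2-L^2)\phi^2}{(\omega^2+L\phi)^2}.$$
At both endpoints $q=\phi$, so there $G\ge0$ is equivalent to $c\ge\omega^2+L\phi$. If $L\le\omega$, then $G\ge G(0)\ge0$. If $L>\omega$, then $G\ge G(T)\ge0$ by Condition 3. ∎

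**Lemma 2.** *On an open interval, let $\theta\in[0,T]$ satisfy $\dot\theta=-1$, and let $B\ge0$ be constant, with $B=0$ if $m=0$. Let $a\ge0$ be absolutely continuous with $\dot a\le H+L(a+B)$. Then, almost everywhere,*
$$\tfrac d{dt}W(\theta,a,B)\le H^2-\omega^2(a+B)^2+cB^2.$$

*Proof.* Take a time $t$ at which $a$ and $W(\theta,a,B)$ are differentiable and the bound on $\dot a$ holds. Let $(\theta',B')$ be a maximizer at $t$. For small $r>0$, the pair $(\theta'+r,B')$ is admissible at time $t-r$. Comparing left difference quotients gives $\dot W\le-F_\theta+F_a\dot a$, with the partial derivatives taken at $(\theta',a,B')$.

Write $z=a+B'$ and $\beta=B-B'\ge0$, and evaluate $\phi$ and $q$ at $\theta'$. Using $2\phi zH\le H^2+\phi^2z^2$,
$$\begin{aligned}\dot W&\le-\rho(\phi)z^2+cB'^2+2\phi z(H+Lz+L\beta)\\&\le H^2-\omega^2z^2+cB'^2+2L\phi z\beta.\end{aligned}$$
The claimed bound exceeds the last expression by
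$$(c-\omega^2)\beta^2+2\beta\big[cB'-(\omega^2+L\phi)z\big].$$
This vanishes if $\beta=0$. If $\beta>0$, maximality gives $F_B\le0$, that is, $\phi z\le qB'$. Both terms are then nonnegative by Lemma 1. ∎

**Lemma 3.** *For $0\le\theta\le h$,*
$$W(h,a,B)-W(\theta,a,B)\le\min\{K(0),K(\theta)\}\,a^2.$$

*Proof.* Let $(\theta',B')$ be a maximizer for $W(h,a,B)$. If $\theta'\le\theta$, the difference is zero. Otherwise take $\theta_0\in\{0,\theta\}$ with $K(\theta_0)<\infty$, which means
$$\kappa:=\frac{\phi(h)-\phi(\theta_0)}{h-\theta_0}<c.$$
By convexity of $\phi$, the difference is at most
$$\begin{aligned}F(\theta',a,B')-F(\theta_0,a,B')&\le(\theta'-\theta_0)\big[\kappa(a+B')^2-cB'^2\big]\\&\le(h-\theta_0)\frac{\kappa c}{c-\kappa}a^2=K(\theta_0)a^2.\qquad∎\end{aligned}$$

**Step III. Properties of $Y_E$.** Suppose that $a\ge0$ and $\dot a\le H+L(a+E)$. Put $X:=\tilde\phi a+P_E\ge0$. Differentiating $Y_E$ and using $2XH=H^2+X^2-(H-X)^2$ gives
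$$\dot Y_E\le H^2-\omega^2(a+E)^2-(H-X)^2,\tag{14}$$
with equality if $\dot a=H+L(a+E)$.

The *extremal trajectory* of $E$ is defined by this equality, $H=X$ and $a(0)=0$. It has $a,H\ge0$, and integrating (14) along it yields
$$Q(E)=\tilde\phi(D)a(D)^2+\int_0^D\big(\omega^2(a+E)^2-H^2\big)d\tau.\tag{15}$$

**Lemma 4.** *Let $B:[0,D]\to[0,B_0]$ be piecewise constant and nonincreasing, with $B=0$ if $m=0$. For $\delta\ge0$,*
$$Q(\delta+B)\le w(\delta^2+2\delta B_0)+c\int_0^DB^2d\tau.$$

*Proof.* The map $E\mapsto P_E$ is linear and order preserving, so $P_B\le B_0P_1$. Therefore
$$\begin{aligned}Q(\delta+B)-Q(B)&=w\delta^2+2\delta\int_0^D(P_1P_B+LP_1B+LP_B+\omega^2B)\,d\tau\\&\le w(\delta^2+2\delta B_0).\end{aligned}$$
Now apply Lemma 2 along the extremal trajectory of $B$, with $\theta=T-\tau$. The value of $W$ starts at zero, does not increase when $B$ drops, and ends at a value of at least $\tilde\phi(D)a(D)^2$. With (15), this gives $Q(B)\le c\int_0^DB^2d\tau$. ∎

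**Step IV. Verification of the storage conditions.**

*Bounds.* By (13) and (5),
$$S\ge\phi(0)a^2+\sigma(b+B)^2\ge\tfrac\sigma2|e_i^j|^2,\qquad S(0)=\phi(0)\delta_0^2.$$
This proves item 1 of Definition 1.

*Flows.* Outside windows, use (12), Lemma 2 and $\dot Z=-B^2$. In windows, use (12) and (14). In both cases (5) gives $\dot S\le H^2-\omega^2|e_i^j|^2$. The links of agent $i$ thus contribute at most $\epsilon_i\mu_iN_iH_i^2-\gamma_i^2|e_i^{\rm out}|^2$ to $\dot U$. Adding (6) and (3), and using (8) with $\underline H_i\le H_i$, we get $\dot U\le\tilde s$ almost everywhere.

*Jumps other than events.* A delivery can only lower $B$, so it does not raise $S$.

At the end of a window, all earlier messages have been adopted or superseded, because $t_k+\bar\Delta_k$ is nondecreasing. Hence $b^+=B^+=Z^+=0$. By (13), $W(T-D,a,0)=Y_E(D,a)$, so $S$ does not increase.

Skips occur outside windows, since $T-D>h$. By Lemma 3 and (8), they do not raise $U$. Simultaneous jumps of these types can be taken one after another.

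*Events.* An event lies outside the windows of its agent. Let $B=B(t_k)$ and $J_k:=\delta_k^2+2\delta_kB$. By (13),
$$S(t_k)\ge\phi(0)J_k+cZ(t_k)+\sigma B^2.$$
After the event and any simultaneous deliveries, $a^+=0$ and $(b^++B^+)^2\le B^2+J_k$. There are two cases.

- If message $k$ is late, then $W^+=0$. The old backlog is nonincreasing, so $Z^+\le Z+\bar\Delta_kJ_k$.
- If it is on time and $D>0$, then $Y_E(0,0)\le wJ_k+cZ(t_k)$ by Lemma 4. If it is on time and $D=0$, then $S^+=0$.

In every case, the definition of $\sigma$ gives
$$S(t_k^+)-S(t_k)\le c\big(\bar\Delta_k\mathbf 1\{\bar\Delta_k>D\}-m\big)J_k=:I_k.\tag{16}$$

A bounded interval contains finitely many samples, and hence finitely many jumps. This proves the claim on maximal solutions. It also gives, for $t\le t'$,
$$U(t')\le U(t)+\int_t^{t'}\tilde s\,dr+\sum_{i,j}\epsilon_i\mu_i\sum_{k:\,t\le t_k^i<t'}I_k^{i,j}.\tag{17}$$

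*Expectations.* This part is in the spirit of the energy inequalities in Garsia (1973). Since events are more than $D$ apart,
$$B(t_k)=\sum_{l<k}\delta_l\mathbf 1\{t_l+\bar\Delta_l\ge t_k\}.$$
Thus $J_k$ is $\mathcal F_{t_k}$-measurable.

Let $\zeta\le\zeta'$ be bounded stopping times and let $A\in\mathcal F_\zeta$. Put
$$\zeta_n:=\max\big\{\zeta,\ \min\{\zeta',\inf\{t:|x(t)|\ge n\}\}\big\}.$$
This is a stopping time, because $x$ is continuous and adapted. The set $A_k:=A\cap\{\zeta\le t_k<\zeta_n\}$ belongs to $\mathcal F_{t_k}$. It is empty for all large $k$, and $J_k$ is bounded on it. By Assumption 1, $\mathbf 1_{A_k}I_k$ is integrable with nonpositive mean. Hence (17) yields
$$\mathbb E\Big[\mathbf 1_A\Big(U(\zeta_n)+\int_\zeta^{\zeta_n}\tilde s_-\,dt\Big)\Big]\le\mathbb E\Big[\mathbf 1_A\Big(U(\zeta)+\int_\zeta^{\zeta'}\tilde s_+\,dt\Big)\Big].$$
On every path, $\zeta_n=\zeta'$ for large $n$. Fatou's lemma gives (1).

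If all $m_i=0$, then $I_k=0$ and $B=Z=0$. The storage is $S=\phi(\theta)a^2$ outside windows. In windows it is $\phi(\theta)a^2+2P_1ab+(R_1+\sigma)b^2$, with $P_1,R_1$ evaluated at $T-\theta$. The remaining claims follow. ∎

## Appendix B. Proof of Proposition 1

Write $D=\tau_{\rm MAD}$. A solution of the equations in (9) cannot cross zero upwards. Hence $p_0>0$ on $[0,\tau_{\max}]$, and then $p_1>0$ on $[0,D]$.

**(a)** Replace $L$ by $\tilde L$. Let $\phi(\theta):=p_0(T-\theta)$ for $T$ slightly above $\tau_{\max}$. Then $\tilde\phi=p_0$, so $w$ does not depend on $T$.

Along the extremal trajectory of $E=1$, put $A:=\max\{a,\lambda(a+1)\}$. This is a scalar version of the function used by Heemels et al. (2010) and Scheres et al. (2022). We have
$$\dot A\le\dot a\le H+LA/\lambda.$$
The first inequality is strict near $\tau=0$, where $\dot A=\lambda\dot a$ and $\dot a\ge P_1>0$. By (9),
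$$\frac d{d\tau}\Big(\frac{p_1}\lambda A^2\Big)\le H^2-\frac{\omega^2}{\lambda^2}A^2\le H^2-\omega^2(a+1)^2,$$
strictly near $0$. Integrate, and use $p_1(D)\ge\lambda p_0(D)$, $A\ge a$ and (15). This gives
$$w<\lambda p_1(0)\le p_0(\tau_{\max}).$$
So $w<p_0(T)=\phi(0)$ for $T$ close to $\tau_{\max}$, and $T>h+D$. Inequality (7) persists for small $m>0$. If $\tilde L\le\omega$, nothing more is required.

**(b)** Since $\omega^2+2\tilde Lr+r^2\ge2Mr$ for $r\ge0$, (9) gives
$$\lambda^2p_1(0)\le\lambda p_0(\tau_{\max})\le\lambda p_0(D)e^{-2Mh}\le p_1(0)e^{-2Mh-2MD/\lambda}.$$
Hence $MD\le\lambda(\ln(1/\lambda)-Mh)\le e^{-1-Mh}$.

If $h\le D$, then $r:=Mh$ satisfies $r\le e^{-1-r}$, so $r<0.28$. The convex function $r+\frac52e^{-1-r}$ is below $0.98$ at $0$ and at $0.28$. Thus $M(h+2m)<1$ for $m=\frac54\tau_{\rm MAD}$. By (11), $h<\mathcal T$. Since $h\le3m$, Theorem 2(a) applies. ∎

## Appendix C. Proof of Theorem 2

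Let $\phi'=\rho(\phi)$ with $\phi(0)=\lambda\omega$. By the definition of $\mathcal T$, we have $\phi(\mathcal T)=\omega/\lambda$.

**(a)** Here $c=\omega(1-\lambda^2)/(\lambda\mathcal T)$, so $cm/\phi(0)=h/\mathcal T<1$. It remains to treat the case $L>\omega$, in which $h\le3m$, that is, $\lambda\ge\frac12$.

The function $\omega^2/\phi(\mathcal T-\theta)$ solves the same initial value problem as $\phi$. Hence $\phi(\theta)\phi(\mathcal T-\theta)=\omega^2$, and the average of $\phi$ is at least $\omega$. Since $c$ is the average of $\rho(\phi)$,
$$c\ge\omega^2+2L\omega\ge\omega^2+L\omega/\lambda=\omega^2+L\phi(\mathcal T).$$

**Formulas (10) and (11).** The substitution $r=\omega e^u$ gives
$$\mathcal T=\int_0^{\ln(1/\lambda)}\frac{du}{\omega\cosh u+L},\qquad\tanh\ln\frac1\lambda=\frac h{h+2m}.$$
For $L=0$ this yields (10). For $u>0$, the integrand lies strictly between $\operatorname{sech}^2u/(\omega+L)$ and $1/(\omega+L)$. Together with $\ln(1/\lambda)<h/(2m)$, this proves (11).

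**(b)** Let agent $i$ be one of its own $N_i$ out-neighbors, with scalar dynamics
$$y_i=x_i,\qquad\dot x_i=v-Le_i^i.$$
All other agents are constant, and initial errors vanish. Conditions 1 and 2 hold with $H_i=|v|$, $V=0$, $\mathcal X$ the whole space, $\varsigma_i=\underline H_i=0$ and
$$s=\mu N_iv^2-\gamma^2|e_i^{\rm out}|^2.$$

All agents sample at the times $nh$. At each such time, independently of $\mathcal F_{nh}$, the network is blocked with probability $\lambda^2$. Otherwise it delivers all waiting messages, including any sent at $nh$. The conditional mean delay is $h\lambda^2/(1-\lambda^2)=m$.

All links carry the same error, which we denote by $-z$. Between samples,
$$\dot z=v+Lz,\qquad s=\mu N_i(v^2-\omega^2z^2).$$
Take $v=1$ on $[0,h]$. On each later period, with $\tau=t-nh$, take $v=\phi(\mathcal T-\tau)z$ for $\tau\le\mathcal T$, and $v=0$ afterwards. On bounded intervals all these signals have deterministic bounds. Put $z_n:=z(nh^+)$. Then $\mathbb Ez_1^2>0$, since the network may be blocked at time $h$.

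For $\tau\le\mathcal T$, with $\phi$ evaluated at $\mathcal T-\tau$,
$$\tfrac d{d\tau}\big(\rho(\phi)z^2\big)=0,\qquad\tfrac d{d\tau}\big(\phi z^2\big)=v^2-\omega^2z^2.$$
Since $\rho(\omega/\lambda)=\lambda^{-2}\rho(\lambda\omega)$, the first identity gives $z^2=z_n^2/\lambda^2$ at $\tau=\mathcal T$. The second then shows that $s$ integrates to zero over this part of the period. On the remaining part $|z|$ does not decrease. Hence
$$\int_{nh}^{(n+1)h}s\,dt\le-\gamma^2N_i(h-\mathcal T)\frac{z_n^2}{\lambda^2},\qquad z((n+1)h)^2\ge\frac{z_n^2}{\lambda^2}.$$
Whatever the rule, $z$ is unchanged at the next sample with conditional probability at least $\lambda^2$. So $\mathbb Ez_{n+1}^2\ge\mathbb Ez_n^2$. Summing over periods proves the claim. It contradicts (1), which implies $\mathbb E\int_0^{nh}s\,dt\ge-\mathbb EU(0)$. ∎

## Appendix D. Proof of Theorem 3

**(a)** Number the packets sent from $t_k$ onwards by $0,1,2,\dots$. Each carries message $k$ or a later one. The $\beta_n$ are nondecreasing and events only restart the schedule. So packets $n-1$ and $n$ are at most $\beta_n$ samples apart.

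By repeated conditioning, the first $n$ packets are all bad with conditional probability at most $p^n$. Therefore
$$\mathbb E[\bar\Delta_k\mid\mathcal F_{t_k}]\le\ell+h\sum_{n\ge1}\beta_np^n.\tag{18}$$
For $\varepsilon>0$, take
$$\beta_n:=\Big\lceil\varepsilon\max_{1\le l\le n}p^{-l}l^{-2}\Big\rceil.$$
For large $n$ the maximum is attained at $l=n$. The right side of (18) is thus at most $\ell+hp/(1-p)+O(\varepsilon)$, which is below $m$ for small $\varepsilon$. The $n$th repetition occurs at least $d\varepsilon p^{-n}n^{-2}$ after the event, which gives the stated count.

**(b)** For this input the sending times are deterministic. Let $n(t)$ be the number of packets sent by time $t>1$. With probability $p^{n(t)}$, all of them are lost on a given link. The error on that link then has modulus one on $[1,t]$. By (1),
$$-\mathbb EU(0)\le\mathbb E\int_0^ts\,dr\le\mu N_i-\gamma^2p^{n(t)}(t-1).$$
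Taking logarithms completes the proof. ∎
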